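# Epsilon Best Arm Identification in Spectral Bandits: Optimality Uniformly in the Graph and at a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of an ε-best arm, with risk δ, among Gaussian arms whose means $\mu$ are smooth on a weighted graph. When the graph is fixed and $\delta\to0$, the optimal expected number of samples is known to be $T^*_{R,\varepsilon}(\mu)\log(1/\delta)$ to first order. We prove non-asymptotic upper and lower bounds with leading constant one, in terms of $T^*$ at slightly perturbed parameters. The number of arms does not appear in them, and the upper remainder is proportional to a covering number times $\log\log(1/\delta)$. We then show that, on every graph and in the same sense, the worst-case characteristic time determines the smallest *deterministic* budget. A single strategy meets both guarantees. On the cycle with $K$ vertices and $R\le2\varepsilon^2$, the optimal budget is $(1+o(1))\frac{8R}{4\varepsilon^4+R^2}K\log(1/\delta)$, whatever the relative speeds of $K\to\infty$ and $\delta\to0$.

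## 1 Introduction

In a Gaussian bandit model, a pull of arm $a\in[K]$ returns an independent $\mathcal N(\mu_a,1)$ observation. In a *spectral bandit*, the arms are the vertices of a graph with weights $w_{a,b}\ge0$ and Laplacian $\mathcal L$. For a known $R\in(0,\infty]$, the means belong to

$$\mathcal M_R=\{f\in\mathbb R^K:\mathcal E(f)\le R\},\qquad \mathcal E(f)=f^{\mathsf T}\mathcal Lf=\sum_{a<b}w_{a,b}(f_a-f_b)^2 .$$

A strategy pulls arms sequentially, stops at an almost surely finite time $\tau$, and outputs an arm $\hat\imath$. It is *$(\varepsilon,\delta)$-PAC* if $\mathbb P_\mu(\mu_{\hat\imath}\ge\max\mu-\varepsilon)\ge1-\delta$ for all $\mu\in\mathcal M_R$. At *fixed confidence* one minimizes $\mathbb E_\mu[\tau]$. At *fixed budget*, $\tau$ must be bounded by a constant.

Building on [Garivier and Kaufmann, 2016; 2019] and [Degenne and Koolen, 2019], [Kocák and Garivier, 2021] identified the optimal limit of $\mathbb E_\mu[\tau]/\log(1/\delta)$ as a characteristic time $T^*_{R,\varepsilon}(\mu)$. They left the fixed-budget problem open. Their limit keeps the graph fixed, although spectral bandits are meant for very large graphs. The finite-confidence analysis of (Sticky) Track-and-Stop by [Poiani *et al.*, 2025] covers structured models, but its remainders are polynomial in $K$. Exact small-risk constants have since been obtained for general reward models [Degenne and Serré, 2026] and for Lipschitz functions [Zhao, 2026].

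At fixed budget, the reduction of [Balagopalan *et al.*, 2026] transfers fixed-confidence guarantees up to logarithmic factors. The closest result with a sharp constant is that of [Hassidim *et al.*, 2020], which has no graph. In our normalization, their budget approaches $2K\varepsilon^{-2}\log(1/\delta)$ when $K\ge1/\delta$ and is four times larger without that restriction. Their matching lower bound is for elimination algorithms.

This paper strengthens the result of [Kocák and Garivier, 2021] in three ways. Theorem 1 makes it non-asymptotic and uniform in the graph. Theorem 2 solves the minimax fixed-budget problem to first order. Theorem 3 combines the two guarantees in one strategy. Section 2 states these results and proves the lower bounds. Section 3 treats the fixed budget, Sections 4 and 5 build the sequential strategy, and Section 6 gives explicit examples.

## 2 The Complexity of ε-BAI on Large Graphs

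Throughout, $0<\delta<1/6$ and $\ell=\log(4/\delta)$. The letters $C$ and $C_0$ denote absolute constants, and $C$ may change from line to line.

### 2.1 Characteristic Time

A *design* is a vector $n\in[0,\infty)^K$. Write $|n|=\sum_an_a$ and $\|f\|_n^2=\sum_an_af_a^2$. The design *separates* $\mu$ from a set $\Lambda$ if $\|\lambda-\mu\|_n^2\ge2$ for all $\lambda\in\Lambda$.

**Definition 1.** Let $\mathcal M^{i,j}_{R,\varepsilon}=\{\lambda\in\mathcal M_R:\lambda_j-\lambda_i\ge\varepsilon\}$. The *characteristic time* $T^*_{R,\varepsilon}(\mu)$ is the least $|n|$ such that, for some arm $i$, the design $n$ separates $\mu$ from $\bigcup_j\mathcal M^{i,j}_{R,\varepsilon}$.

Substituting $\omega=n/|n|$ gives the max-min formula of [Kocák and Garivier, 2021]. The characteristic time is nondecreasing in $R$ and nonincreasing in $\varepsilon$.

**Definition 2.** Let $d(a,b)=\sup_{f\in\mathcal M_R}|f_a-f_b|$, so that $d^2$ is $R$ times the effective resistance. Let $P(s)\le K$ be the least size of an *$s$-net*, a set of arms such that every arm is within distance $s$ of one of them. For $h>0$, put

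$$\rho_h(\mu)=\mathcal E(\mu)-\min_{\|c\|_\infty\le h}\mathcal E(\mu+c).$$

Thus $\rho_h(\mu)$ is the energy that a perturbation of size $h$ can remove. Expanding the square gives $\rho_h(\mu)\le\min\{\mathcal E(\mu),\,2h\|\mathcal L\mu\|_1\}$.

### 2.2 Main Results

The following theorems hold for every weighted graph and every $R$.

**Theorem 1 (fixed confidence).** *Let $0<h\le\min(1,\varepsilon/4)$, $P=P(h/8)$ and $T_h(\mu)=T^*_{R+\rho_h(\mu),\,\varepsilon-3h}(\mu)$.*

*(a) Every $(\varepsilon,\delta)$-PAC strategy satisfies, for all $\mu\in\mathcal M_R$,*
$$\mathbb E_\mu[\tau]\ \ge\ T^*_{R,\varepsilon+2h}(\mu)\log\frac1{6\delta}-\frac{11\,\ell}{h^2}.$$

*(b) There is an $(\varepsilon,\delta)$-PAC strategy such that, for all $\mu\in\mathcal M_R$,*
$$\mathbb E_\mu[\tau]\ \le\ T_h(\mu)\,\ell+\frac{CP\log\ell}{h^2}.$$

Let $B(\varepsilon,\delta)$ be the least integer $B$ such that some $(\varepsilon,\delta)$-PAC strategy always stops by time $B$.

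**Theorem 2 (fixed budget).** *Let $\varepsilon\le1$, $0<\eta\le1/2$ and $\bar T_\varepsilon=\sup_{\mu\in\mathcal M_R}T^*_{R,\varepsilon}(\mu)$. Then*
$$\bar T_{(1+\eta)\varepsilon}\log\frac1{6\delta}-\frac{44\,\ell}{\eta^2\varepsilon^2}\ \le\ B(\varepsilon,\delta)\ \le\ (1+\eta)\,\bar T_{(1-\eta)\varepsilon}\,\ell+\frac C{\eta^{10}}\Big(\bar T_{(1-\eta)\varepsilon}+\frac\ell{\varepsilon^2}\Big).$$
*Both inequalities remain true if $\bar T_\varepsilon$ is defined as $T^*_{R,\varepsilon}(0)$ instead.*

The remainders are negligible once $\ell$ and $\varepsilon^2\bar T$ are both large. No relation between the two is needed.

**Theorem 3 (both at once).** *In the notation of Theorem 1, let $r=Ch^{-2}(P\sqrt\ell+\ell\sqrt P)$. There is an $(\varepsilon,\delta)$-PAC strategy such that*
$$\tau\le B(\varepsilon,\delta/4)+r\quad\text{always},\qquad \mathbb E_\mu[\tau]\le T_h(\mu)\,\ell+r\quad\text{for all }\mu\in\mathcal M_R .$$

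Part (i) of the next corollary recovers the known asymptotic upper bound. Part (ii) allows $\delta$ to vanish arbitrarily slowly as the graph grows.

**Corollary 1.** *Use the strategy of Theorem 1(b) with $h=\ell^{-1/4}$, and let $\delta\to0$.*

*(i) On a fixed graph, $\limsup\mathbb E_\mu[\tau]/\log(1/\delta)\le T^*_{R,\varepsilon}(\mu)$ for all $\mu\in\mathcal M_R$.*

*(ii) Let the graph and $\mu$ vary with $\delta$, with $K\to\infty$ and either $\|\mathcal L\mu\|_1$ bounded or $\mathcal E(\mu)\to0$. Suppose that $T^*_{R',\varepsilon'}(\mu)/K\to t(R',\varepsilon')$ for $R'\ge R$ and $\varepsilon'$ near $\varepsilon$, where $t$ is continuous at $(R,\varepsilon)$. Then $\mathbb E_\mu[\tau]/(K\log(1/\delta))\to t(R,\varepsilon)$, and no PAC strategy has a smaller lower limit.*

*Proof.* In both cases $\rho_h(\mu)\to0$ and the remainder is $o(K\ell)$.

For (i), let $(i,n)$ attain $T^*_{R,\varepsilon}(\mu)$ and let $\beta>0$. The pair $(i,(1+\beta)n+\beta\mathbf 1)$ is feasible in Definition 1 for all parameters close enough to $(R,\varepsilon)$. Otherwise the violating vectors would be bounded, and a limit point $\lambda\in\bigcup_j\mathcal M^{i,j}_{R,\varepsilon}$ would satisfy $(1+\beta)\|\lambda-\mu\|_n^2\le2$. Hence $T_h(\mu)\to T^*_{R,\varepsilon}(\mu)$.

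For (ii), the upper bound follows from the monotonicity of $T^*$ and the continuity of $t$. For the lower bound, apply Theorem 1(a) with a fixed $h$, then let $h\to0$. □

### 2.3 A Testing Point of View

Several answers may be correct, which obstructs the usual change of measure. We pass to a question with a single answer: does any mean exceed a given level?

**Definition 3.** $U_{R,\varepsilon}(\mu)$ is the least $|n|$ such that $n$ separates $\mu$ from $\{\lambda\in\mathcal M_R:\max\lambda\ge\max\mu+\varepsilon\}$.

**Lemma 4.** *For all $h>0$, $\ T^*_{R,\varepsilon+h}(\mu)\le U_{R,\varepsilon}(\mu)+2/h^2$ and $U_{R,\varepsilon+h}(\mu)\le T^*_{R,\varepsilon}(\mu)+2/h^2$.*

*Proof.* Take an optimal design for the right-hand side and add mass $2/h^2$ at one arm $i$. This separates $\mu$ from every $\lambda$ with $|\lambda_i-\mu_i|\ge h$, so assume $|\lambda_i-\mu_i|<h$.

For the first inequality, let $i$ be a best arm of $\mu$. Then $\max\lambda-\lambda_i\ge\varepsilon+h$ implies $\max\lambda\ge\max\mu+\varepsilon$. For the second, let $i$ be the arm attaining $T^*_{R,\varepsilon}(\mu)$. Then $\max\lambda\ge\max\mu+\varepsilon+h$ implies $\max\lambda-\lambda_i\ge\varepsilon$. □

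*Proof of Theorem 1(a).* Assume $\mathbb E_\mu[\tau]<\infty$. After the strategy stops, pull its output $\lceil8\ell/h^2\rceil$ more times. Let $A$ be the event that the mean of these pulls is at most $\max\mu+h/2$. Then $\mathbb P_\mu(A)\ge1-\delta$.

Let $\lambda\in\mathcal M_R$ satisfy $\max\lambda\ge\max\mu+\varepsilon+h$. Under $\lambda$, the output has mean at least $\max\mu+h$ with probability at least $1-\delta$, so $\mathbb P_\lambda(A)\le2\delta$.

Let $n_a$ be the expected total number of pulls of $a$ under $\mu$. Lemma 1 of [Kaufmann *et al.*, 2016] states that $\frac12\|\lambda-\mu\|_n^2\ge\mathrm{kl}(\mathbb P_\mu(A),\mathbb P_\lambda(A))$, where kl is the binary relative entropy. By the Bretagnolle–Huber inequality $1-p+q\ge\frac12e^{-\mathrm{kl}(p,q)}$, the right-hand side is at least $\log\frac1{6\delta}$. Therefore
$$\mathbb E_\mu[\tau]+\lceil8\ell/h^2\rceil=|n|\ge U_{R,\varepsilon+h}(\mu)\log\tfrac1{6\delta}.$$
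Lemma 4 concludes. □

Taking $h=\eta\varepsilon/2$ gives the lower bound of Theorem 2.

Our strategies end with Median Elimination [Even-Dar *et al.*, 2006]. We recall its analysis for Gaussian arms.

**Lemma 5.** *Let $s\le1$. Given at most $k+1$ arms, one can find, with probability at least $1-\delta/4$, an arm whose mean is within $s$ of the best of them, always using at most $C_0k\ell/s^2$ pulls.*

*Proof.* Proceed in rounds $t=1,2,\dots$ while at least two arms remain. Put $s_t=\frac s4(\frac34)^{t-1}$, pull each remaining arm $\lceil8(\ell+2t)/s_t^2\rceil$ times, and keep the empirically better half, rounded up.

The best remaining mean drops by more than $s_t$ only if the best arm is underestimated by $s_t/2$, or at least half of the arms are overestimated by $s_t/2$. By Markov's inequality this has probability at most $3e^{-\ell-2t}$. These probabilities sum to at most $\delta/4$, and $\sum_ts_t=s$. Round $t$ has at most $2^{2-t}k$ arms, and the costs are summable because $\frac12(\frac43)^2<1$. □

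## 3 BAI Problem with a Fixed Budget

**Proposition 6.** *Let $\alpha,\gamma\in(0,1]$ and $S=U_{R,\gamma}(0)$. Then*
$$B\big((1+2\alpha)\gamma,\delta\big)\le(1+3\alpha)S\ell+C\alpha^{-8}(S+\ell/\gamma^2).$$

An optimal design may be spread so thinly that no single arm is observed accurately. We first concentrate it at almost no cost. Note that $S\ge2/\gamma^2$, since $\gamma\mathbf 1\in\mathcal M_R$.

### 3.1 Sparse Designs

**Lemma 7.** *Let $u=\alpha^2/(2\gamma^2)$ and $N=\lceil(1+2\alpha)S/u\rceil$. There are arms $a_1,\dots,a_N$, not necessarily distinct, such that $u\sum_kf_{a_k}^2\ge2$ for every $f\in\mathcal M_R$ with $\max f\ge\gamma$.*

The proof is a regularized form of the lower-barrier argument of [Batson *et al.*, 2012]. See [Chkifa *et al.*, 2026] for related dimension-free and equal-weight versions.

*Proof.* Let $n$ attain $S$. Put $\omega=n/S$, $W=\mathrm{diag}(\omega)$, $\theta=1/(1+\alpha)$ and $\Phi(A)=\mathrm{tr}(WA^{-1})$. Define
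$$A_0=\frac{\gamma^2}\alpha\Big(\frac{\mathcal L}R+\frac{\mathrm{diag}(n)}2\Big).$$
If $\|f\|_\infty=\gamma$, then $\mathcal E(f)>R$ or $\|f\|_n^2\ge2$. By homogeneity, $f^{\mathsf T}A_0f\ge\|f\|_\infty^2/\alpha$ for all $f$. Hence $A_0\succ0$, every diagonal entry of $A_0^{-1}$ is at most $\alpha$, and $\Phi(A_0)\le\alpha$.

We claim that if $A\succ0$ and $\Phi(A)\le\alpha$, then for some arm $a$ the matrix $A-\theta W+e_ae_a^{\mathsf T}$ has the same two properties.

Let $x_i\ge0$ be the eigenvalues of $A^{-1}W$. Since $\theta\sum_ix_i<1$, the matrix $D=A-\theta W$ is positive definite. The eigenvalues of $D^{-1}W$ are $y_i=x_i/(1-\theta x_i)$, so $y_i=x_i+\theta x_iy_i$. With $p=\sum_ix_iy_i$, this gives $\Phi(D)=\Phi(A)+\theta p$. Cauchy–Schwarz gives $p^2\le\alpha\sum_ix_iy_i^2$. Using $1/\alpha\ge\theta$ and $\theta(1+\Phi(A))\le1$, we obtain
$$\sum_iy_i^2=p+\theta\sum_ix_iy_i^2\ \ge\ p+\theta^2p^2\ \ge\ \theta p\,(1+\Phi(D)).$$
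The left-hand side equals $\sum_a\omega_a(D^{-1}WD^{-1})_{aa}$, and $1+\Phi(D)=\sum_a\omega_a(1+(D^{-1})_{aa})$. So for some $a$, the Sherman–Morrison formula gives
$$\Phi(D+e_ae_a^{\mathsf T})=\Phi(D)-\frac{(D^{-1}WD^{-1})_{aa}}{1+(D^{-1})_{aa}}\le\Phi(D)-\theta p=\Phi(A).$$
This proves the claim.

Applying the claim $N$ times yields $\sum_ke_{a_k}e_{a_k}^{\mathsf T}\succeq N\theta W-A_0$. For $f$ as in the statement, $\|f\|_n^2\ge2$, and so $f^{\mathsf T}A_0f\le(\gamma^2/\alpha)\|f\|_n^2$. Consequently
$$u\sum_kf_{a_k}^2\ge\Big(\frac{1+2\alpha}{1+\alpha}-\frac\alpha2\Big)\|f\|_n^2\ge2.\qquad\square$$

### 3.2 Proof of Proposition 6 and Theorem 2

As in [Hassidim *et al.*, 2020], we screen first and then refine a short list. Treat the $N$ positions of Lemma 7 as separate arms, and put
$$t=\lceil u\ell\rceil,\qquad p=e^{-\alpha^4\ell/4},\qquad b=\lceil3N\sqrt p+8/\alpha^4\rceil.$$
Pull each position $t$ times. Keep the $\min(b,N)$ positions with the largest empirical means, and apply Lemma 5 to them with accuracy $\alpha\gamma$.

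*Correctness.* Let $\vartheta=\max\mu-\gamma$, and call a position *high* if its empirical mean is at least $\vartheta$. Truncation does not increase energy, so $f=(\mu-\vartheta)_+$ lies in $\mathcal M_R$, and $\max f=\gamma$. By independence and Lemma 7, the probability that no position with mean above $\vartheta$ is high is at most
$$\exp\Big(-\frac t2\sum_kf_{a_k}^2\Big)\le e^{-\ell}.$$

Call a position *bad* if its mean is below $\vartheta-\alpha\gamma$. Each bad position is high with probability at most $e^{-t\alpha^2\gamma^2/2}\le p$. The probability that at least $b$ bad positions are high is therefore at most $(3Np/b)^b\le p^{b/2}\le e^{-\ell}$.

Outside these two events, either a position with mean above $\vartheta$ is kept, or $b$ high positions are kept. In both cases some kept position is not bad. The output thus has mean at least $\vartheta-2\alpha\gamma$ with probability at least $1-3\delta/4$.

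*Budget.* Since $u\le\alpha^2S/4$, we have $uN\le(1+3\alpha)S$ and $N\le8\gamma^2S/\alpha^2$. Screening costs at most $(1+3\alpha)S\ell+N$. The last step costs at most
$$\frac{C_0b\ell}{\alpha^2\gamma^2}\le C\Big(\alpha^{-4}S\ell e^{-\alpha^4\ell/8}+\frac{\ell}{\alpha^6\gamma^2}\Big)\le C\alpha^{-8}\Big(S+\frac\ell{\gamma^2}\Big).$$
This proves Proposition 6.

For Theorem 2, take $\alpha=\eta/4$ and $\gamma=(1-\eta/2)\varepsilon$. Then $(1+2\alpha)\gamma\le\varepsilon$, and Lemma 4 gives $S\le T^*_{R,(1-\eta)\varepsilon}(0)+8/(\eta\varepsilon)^2$. The upper bound thus holds with the characteristic time at $0$, and the lower bound holds with the supremum. Both versions follow. □

## 4 BAI Problem with Fixed Confidence

We follow the explore-then-verify scheme of [Karnin, 2016], with linear tests between convex sets as in [Goldenshluger *et al.*, 2015]. Uniformity in the graph rules out a union bound over the arms. The verification must therefore tolerate a small fraction of wrong estimates.

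Fix $s=h/8$ and an $s$-net $Z$ of size $P$. Put $\kappa=C_0\ell/s^2$ and $\Lambda_{ij}=\mathcal M^{i,j}_{R,\varepsilon-2s}$. Inner products are taken over $Z$. For a design $n$ supported on $Z$, let $\sigma_n(v)^2=\sum_{a\in Z}v_a^2/n_a\in[0,\infty]$, with $0/0=0$.

### 4.1 Robust Tests

**Lemma 8.** *For every $\mu\in\mathcal M_R$ there are an arm $i$, a design $n$ on $Z$ with $|n|=T_h(\mu)$, and vectors $v_j\in\mathbb R^Z$ with $\|v_j\|_1\le1$, such that*
$$\langle v_j,\lambda-\mu\rangle\ge6s+\sqrt2\,\sigma_n(v_j)\qquad\text{for all }j\in Z,\ \lambda\in\Lambda_{ij}.$$

*Proof.* Let $(i,n^\circ)$ attain $T_h(\mu)$, and take $\lambda\in\Lambda_{ij}$. Write $\lambda-\mu=c+g$, where $c$ is $\lambda-\mu$ clipped to $[-h,h]$. Both $c_a$ and $g_a$ are nondecreasing functions of $\lambda_a-\mu_a$, so $c^{\mathsf T}\mathcal Lg\ge0$. The identity
$$\mathcal E(\lambda)=\mathcal E(\mu+g)+\mathcal E(\mu+c)-\mathcal E(\mu)+2c^{\mathsf T}\mathcal Lg$$
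then gives $\mathcal E(\mu+g)\le R+\rho_h(\mu)$. In the vector $\mu+g=\lambda-c$, arm $j$ exceeds arm $i$ by at least $\varepsilon-3h$. Hence $\|g\|^2_{n^\circ}\ge2$, where $|g_a|=(|\lambda_a-\mu_a|-8s)_+$.

Obtain $n$ by moving the mass of each arm to a point of $Z$ within distance $s$. Each of $\lambda$ and $\mu$ changes by at most $s$ along such a move, so
$$\sum_{a\in Z}n_a(|\lambda_a-\mu_a|-6s)_+^2\ge2\qquad(\lambda\in\Lambda_{ij}).$$

If $\Lambda_{ij}$ is empty, take $v_j=0$. Otherwise consider the convex set of vectors $\lambda-\mu-c'$, with $\lambda\in\Lambda_{ij}$ and $\|c'\|_\infty\le6s$, restricted to the support of $n$. Let $p$ be the point of its closure with least norm $\|\cdot\|_n$. Then $\|p\|_n\ge\sqrt2$, and every $z$ in the set satisfies $\sum_an_ap_az_a\ge\|p\|_n^2\ge\sqrt2\|p\|_n$.

Let $v_j$ be the vector $(n_ap_a)_a$, rescaled so that $\|v_j\|_1=1$. The last inequality reads $\langle v_j,z\rangle\ge\sqrt2\sigma_n(v_j)$. Choosing $c'=6s\,\mathrm{sign}(v_j)$ finishes the proof. □

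**Definition 4.** A *plan* at $x\in\mathbb R^Z$ consists of an arm $i$, a design $n$ on $Z$, a set $J\subseteq Z$, and vectors $v_j\in\mathbb R^Z$ with $\|v_j\|_1\le1$ for $j\in Z\setminus J$, such that
$$\langle v_j,\lambda-x\rangle\ge4s+\sqrt2\,\sigma_n(v_j)\qquad\text{for all }j\in Z\setminus J,\ \lambda\in\Lambda_{ij}.\tag1$$
Its *cost* is $V=\ell|n|+\kappa|J|$. Its *influence* $\pi$ is the probability vector on $Z$ obtained from $\big(\frac1P\sum_{j\notin J}|v_{j,a}|\big)_a$ by spreading any missing mass uniformly.

The arms in $J$ have no test and will be handled by Lemma 5, at price $\kappa$ each. A plan always exists, since one can take $J=Z$. The constraints are closed and the sublevel sets of the cost are compact, so a cheapest plan exists. We fix a measurable choice of one for each $x$.

### 4.2 Learning a Plan

A cheapest plan may rely on exactly those estimates that are wrong. The following *pilot* corrects this by sampling the arms on which the current plan relies. Let $m=\lceil2s^{-2}\log\ell\rceil$.

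1. Pull each arm of $Z$ exactly $m$ times, and draw $t$ uniformly from $\{0,\dots,Pm-1\}$.
2. Repeat $t$ times: compute the cheapest plan at the current empirical means, and pull one arm drawn from its influence.
3. Return the empirical means $x$ and the cheapest plan at $x$.

**Lemma 9.** *For the returned plan, let $J'=\{j\in Z\setminus J:\langle v_j,\mu-x\rangle>2s\}$. Then*
$$\mathbb E_\mu[V]\le T_h(\mu)\,\ell+\kappa P/\ell,\qquad\mathbb E_\mu|J'|\le2P/\ell.$$

*Proof.* Let $\psi(z)=(|z|-s)_+/s$. If $\|v\|_1\le1$, then
$$\mathbf 1\{|\langle v,z\rangle|>2s\}\le\sum_a|v_a|\,\psi(z_a).\tag2$$
Let $\xi_{a,k}$ be the error of the mean of the first $k$ observations of arm $a$. Ville's inequality, applied to the martingales $\exp(\pm zk\xi_{a,k}-kz^2/2)$, gives $\mathbb P(\sup_{k'\ge k}|\xi_{a,k'}|>z)\le2e^{-kz^2/2}$. Integrating over $z>s$ and using $ms^2\ge2$, we get for $k\ge m$
$$\mathbb E\sup_{k'\ge k}\psi(\xi_{a,k'})\le\frac{2e^{-ks^2/2}}{ks^2}\le e^{-ks^2/2}\le\frac1\ell.\tag3$$

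*First bound.* Take the deterministic objects of Lemma 8. The vector attached to $j$ satisfies (1) at $x$ unless its inner product with $x-\mu$ exceeds $2s$. By (2) and (3), this has probability at most $1/\ell$. Placing the exceptional indices in $J$ gives a plan at $x$ whose expected cost is at most $T_h(\mu)\ell+\kappa P/\ell$. The returned plan is no more expensive.

*Second bound.* By (2), $|J'|\le P\sum_a\pi_a\psi(x_a-\mu_a)$. As in regret analyses, we charge each error to a pull. Imagine running step 2 for all $Pm$ rounds. In each round, $\sum_a\pi_a\psi(x_a-\mu_a)$ is the conditional expectation of $\psi(\xi_{A,k})$, where $A$ is the arm about to be pulled and $k\ge m$ is its current number of observations. No pair $(A,k)$ occurs twice. Averaging over $t$ and using (3),
$$\mathbb E|J'|\le\frac P{Pm}\sum_{a\in Z}\sum_{k\ge m}e^{-ks^2/2}\le\frac P{m\ell}\Big(1+\frac2{s^2}\Big)\le\frac{2P}\ell.\qquad\square$$

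## 5 Algorithm

### 5.1 Sampling Rule

Each stage of the following algorithm uses fresh observations.

**Algorithm 1**

1. *Pilot.* Obtain $x$ and a plan $(i,n,J,(v_j))$ as in Section 4.2.
2. *Test.* Pull each $a\in Z$ exactly $\lceil\ell n_a\rceil+m$ times, and let $y$ be the empirical means. Put $F=\{j\in Z\setminus J:\langle v_j,y-x\rangle>4s\}$.
3. *Selection.* Apply Lemma 5 with accuracy $s$ to $\{i\}\cup J\cup F$, and output the result.

*Proof of Theorem 1(b).* Condition on the pilot, and fix $j\in Z$ with $\mu_j\ge\max\mu-s$. Suppose that the selection succeeds.

- If $\mu\notin\Lambda_{ij}$, then $\mu_i>\max\mu-\varepsilon+s$, so the output is ε-best.
- If $j\in J\cup F$, the output has mean at least $\max\mu-2s$, so it is again ε-best.

There remains the case $\mu\in\Lambda_{ij}$ and $j\notin J\cup F$. By (1), it requires
$$\langle v_j,y-\mu\rangle\le-\sqrt2\,\sigma_n(v_j).$$
Here (1) also forces $0<\sigma_n(v_j)<\infty$. The left-hand side is centered Gaussian with variance at most $\sigma_n(v_j)^2/\ell$, so this event has probability at most $e^{-\ell}=\delta/4$. The total risk is at most $\delta/2$.

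We turn to the number of pulls. Any $j\in F\setminus J'$ satisfies $\langle v_j,y-\mu\rangle>2s$. This variable has variance at most $1/m$, so the event has probability at most $1/\ell$. By Lemma 9, $\mathbb E|F|\le3P/\ell$. Finally, $\tau\le3Pm+P+V+\kappa|F|$, whence
$$\mathbb E_\mu[\tau]\le T_h(\mu)\ell+3Pm+P+4\kappa P/\ell\le T_h(\mu)\ell+CPh^{-2}\log\ell.\qquad\square$$

### 5.2 Stopping Rule with a Deadline

Interrupting Algorithm 1 and restarting with a fixed-budget strategy could double the budget. We instead predict the cost of Algorithm 1 before paying it. Put
$$B=B(\varepsilon,\delta/4),\qquad b=\Big\lceil\sqrt{P(P+\ell)/\ell}\,\Big\rceil,\qquad M=\frac{8P(P+\ell)}{bs^2},$$
and modify the algorithm as follows.

- After the pilot, pull each $a\in Z$ exactly $m+\lceil M\pi_a\rceil$ times, with empirical means $z$. Put $F_0=\{j\in Z\setminus J:\langle v_j,z-x\rangle>3s\}$ and $\Gamma=V+\kappa|F_0|$.
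- If $\Gamma>B$, run an $(\varepsilon,\delta/4)$-PAC strategy with budget $B$ and return its output.
- Otherwise run the test with $\lceil M\pi_a\rceil$ additional pulls of each $a\in Z$. If $|F\setminus F_0|>b$, stop and output $i$. If not, run the selection.

*Proof of Theorem 3.* For the analysis, generate $y$ even when the test is not run. Any $j\in F\setminus F_0$ satisfies $\langle v_j,y-z\rangle>s$, hence $\sum_a|v_{j,a}|(y_a-z_a)^2>s^2$ by Cauchy–Schwarz. Given the pilot, the variables $y_a-z_a$ are independent centered Gaussians with $\pi_a\mathrm{Var}(y_a-z_a)\le2/M$. Therefore
$$s^2|F\setminus F_0|\le P\sum_a\pi_a(y_a-z_a)^2\le\frac{2P}MX,$$
where $X$ is chi-squared with $P$ degrees of freedom. Since $\mathbb Ee^{X/4}=2^{P/2}$, we have $X\le4(P+\ell)$ with probability at least $1-\delta/4$. In that case $|F\setminus F_0|\le b$.

An error thus requires a failure of the fixed-budget strategy, of this last bound, of the test, or of the selection. Each has probability at most $\delta/4$, so the strategy is $(\varepsilon,\delta)$-PAC.

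In every branch,
$$\tau\le\min(B,\Gamma)+\kappa b+2M+4Pm+3P\le\min(B,\Gamma)+Ch^{-2}(P\sqrt\ell+\ell\sqrt P).$$
Any $j\in F_0\setminus J'$ satisfies $\langle v_j,z-\mu\rangle>s$, which has probability at most $e^{-ms^2/2}\le1/\ell$. Lemma 9 then gives $\mathbb E_\mu[\Gamma]\le T_h(\mu)\ell+4\kappa P/\ell$, and both bounds follow. □

## 6 Examples

### 6.1 Exact Constants on the Cycle

For $z>0$, put $R_z=\min(R,2z^2)$ and
$$c_R(z)=\frac{8R_z}{4z^4+R_z^2}.$$

**Proposition 10.** *Consider the $K$-cycle with unit weights. Let $\mu_a=\varphi(a/K)$ with $\varphi$ Lipschitz and $1$-periodic, and let $z(x)=\max\varphi-\varphi(x)+\varepsilon$. Then $U_{R,\varepsilon}(\mu)/K$ and $T^*_{R,\varepsilon}(\mu)/K$ both tend to $I=\int_0^1c_R(z(x))\,dx$.*

*Proof.* Let $g\in\ell^2(\mathbb Z)$ have $g_0\ge z$ and energy $E=\sum_k(g_{k+1}-g_k)^2\le R$. By Cauchy–Schwarz,
$$2z^2\le\sum_k|g_{k+1}^2-g_k^2|\le\sqrt{E(4\|g\|_2^2-E)},$$
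so
$$\|g\|_2^2\ge z^4/E+E/4\ge2/c_R(z).\tag4$$
Equality holds for $g_k=zq^{|k|}$ with $q=(2z^2-R_z)/(2z^2+R_z)$. Write $z_a=\max\mu-\mu_a+\varepsilon$, and note that $\mathcal E(\mu)=O(1/K)$.

*Upper bound.* Fix $\beta>0$ and put $n_a=(1+\beta)c_R(z_a)$. Suppose that $n$ is infeasible in Definition 3 for infinitely many $K$. Then there are $f=\lambda-\mu$ and $j$ with $f_j\ge z_j$, $\mathcal E(f)\le R+o(1)$ and $\|f\|_n^2<2$. These vectors are uniformly bounded. Recenter them at $j$, and pass to a subsequence along which $j/K\to x$ and $f\to g$ pointwise. By Fatou's lemma, $g$ has energy at most $R$ and $(1+\beta)c_R(z(x))\|g\|_2^2\le2$. Since $g_0\ge z(x)$, this contradicts (4).

*Lower bound.* Fix $R'<R$. Let $g^j$ be the extremal sequence for $(z_j,R')$, and put $f^j_a=g^j_{\mathrm{dist}(a,j)}$, where dist is the graph distance. Then $\mathcal E(f^j)\le R'$, so $\mu+f^j\in\mathcal M_R$ for all $j$ once $K$ is large. Any feasible $n$ thus has $\|f^j\|_n^2\ge2$. Dividing by $\|g^j\|_2^2$ and summing over $j$,
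$$\sum_jc_{R'}(z_j)\le\sum_an_a\sum_j\frac{(f^j_a)^2}{\|g^j\|_2^2}.$$
The inner sum tends to $1$ uniformly in $a$, because $q$ is continuous in $z$ and bounded away from $1$, and $z_j$ varies by $O(1/K)$ per step. Letting $R'\uparrow R$ gives the limit for $U$. Lemma 4 and the continuity of $I$ in $\varepsilon$ give it for $T^*$. □

Combining this with Theorems 1–3, where $h=\min(K,\ell)^{-1/8}$, gives the following.

**Corollary 2.** *Let $\varepsilon\le1$, and let $K\to\infty$ and $\delta\to0$ at arbitrary relative speeds. On the cycle, $B(\varepsilon,\delta)\sim c_R(\varepsilon)K\log(1/\delta)$. One PAC strategy always stops by time $(1+o(1))B(\varepsilon,\delta)$ and has $\mathbb E_\mu[\tau]\sim IK\log(1/\delta)$ for every $\varphi$ as above. No PAC strategy improves either constant.*

For $R=\infty$, the budget is $(2+o(1))K\varepsilon^{-2}\log(1/\delta)$. For Gaussian arms, this removes both restrictions of [Hassidim *et al.*, 2020] mentioned in the introduction.

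### 6.2 Two Necessary Corrections

*A term of order $\ell$ must be subtracted in Theorem 1(a).* On the complete graph with weights $1/K$, we have $\mathcal E(f)=\sum_a(f_a-\bar f)^2$, where $\bar f$ is the average of $f$. Take $R=1$ and $\varepsilon=1.2$. An arm that is not ε-best has $f_a<\bar f-0.2$, so there are fewer than $25$ such arms. A uniform guess is therefore PAC with $\tau=0$ whenever $K\ge25/\delta$. Yet the alternatives $(e_j-e_i)/\sqrt2$ show that $T^*_{1,1.4}(0)\ge4$.

**Proposition 11.** *Theorem 1(b) is false if $\rho_h(\mu)$ is replaced by $0$.*

*Proof.* Take $R=\varepsilon=1$, $\delta=1/K$ and $h=\ell^{-1/4}$. Add to the $K$-cycle $K$ isolated edges of weight $\sqrt K/2$. Let $\mu^0$ equal $0$ on the cycle and $-K$ elsewhere. Obtain $\mu^k$ by raising one end of the $k$-th added edge by $K^{-1/4}$, so that $\mathcal E(\mu^k)=1/2$.

Put mass $K^{3/4}$ on each end of that edge and mass $2/K^2$ on every other added arm. Any $\lambda\in\mathcal M_1$ that this design does not separate from $\mu^k$ is negative off the cycle and has energy at most $1/2+o(1)$ on it. By Proposition 10 and Lemma 4, the modified theorem would give
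$$\mathbb E_{\mu^k}[\tau]\le\big(c_{1/2}(1)+o(1)\big)K\ell=\big(\tfrac{16}{17}+o(1)\big)K\ell\qquad\text{for all }k\ge1.$$

If the strategy has not stopped by time $\lceil AK\ell\rceil$, interrupt it and apply Lemma 5 to all arms with accuracy $1$. The new strategy is $(1,2\delta)$-PAC. Its stopping time satisfies $\tau'=O(K\ell)$ and $\tau'\le(1+3C_0/A)\tau$.

Under $\mu^0$, some added edge $k$ receives $O(\ell)$ pulls in expectation. The relative entropy between the runs under $\mu^0$ and $\mu^k$ is then $O(\ell/\sqrt K)=o(1)$. For a large constant $A$ and large $K$, Pinsker's inequality gives $\mathbb E_{\mu^0}[\tau']\le K\ell$.

On the other hand, $U_{1,\varepsilon'}(\mu^0)$ is at least its value at $0$ on the cycle alone, for every $\varepsilon'$. Theorem 1(a), Lemma 4 and Proposition 10 give $\mathbb E_{\mu^0}[\tau']\ge(c_1(1)-o(1))K\ell$. Since $c_1(1)=8/5$, this is a contradiction. □

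## 7 Conclusion and Open Problems

Up to the stated perturbations and remainders, the characteristic time governs ε-best arm identification uniformly over graphs. Its worst-case value governs the fixed budget, and one strategy achieves both guarantees.

Three questions remain. We have not shown that the orders of the upper remainders are optimal. Our results concern sample complexity: the cheapest plan of Section 4 involves a search over subsets, and we give no polynomial-time implementation. Finally, Theorem 2 is a minimax statement. An error exponent that is optimal at every instance need not exist even without structure [Degenne, 2023], and the achievable trade-offs between instances on a given graph are still to be described.
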